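# Correlating DP-SGD Noise Along the Eigenvectors of a Hessian Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

NoiseCurve (Gu et al., 2025) correlates the noise of private gradient descent using a public matrix $\hat H$ that upper-bounds the Hessian. The bound is a matrix inequality, yet only the eigenvalues of $\hat H$ are used. We determine what the eigenvectors are worth.

We give a closed-form mechanism, *NoiseCarry*, that subtracts a matrix multiple of the previous noise vector. It has the privacy guarantee of DP-BandMF for every loss. In the quadratic model behind NoiseCurve, it is exactly minimax optimal over all Hessians $H\preceq\hat H$, including those that do not commute with $\hat H$. The optimality is among all banded Gaussian mechanisms, and holds for every horizon and band size $b$. In contrast, the exact NoiseCurve solution can have unbounded error under a valid upper bound. When the Hessian changes during training, we compute the exact worst-case cost of ignoring eigenvectors: a factor $\sqrt{b/2}+O(1)$.

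## 1 Introduction

DP-SGD (Abadi et al., 2016) protects training data by adding independent Gaussian noise to clipped gradients. Matrix factorization methods (DP-MF) pass this noise through a $T\times T$ mixing matrix, so that it partly cancels over the $T$ iterations. We call such mechanisms *scalar*, because every parameter is mixed with the same coefficients.

Gu et al. (2025) observed that noise also moves the points at which later gradients are taken, so the best mixing matrix depends on the Hessian. Their method, NoiseCurve, finds the banded scalar mechanism with the smallest final loss on a quadratic. The true Hessian is private, so they substitute an upper bound $\hat H$ built from public data. They test the relation $H\preceq\hat H$ empirically with a dominance certificate.

That certificate compares $H$ and $\hat H$ in every direction, but their objective sees only the spectrum of $\hat H$. This raises a question: **what is the best correlated noise given the matrix $\hat H$, and how much is lost by discarding its eigenvectors?** Our contributions are as follows.

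1. **We find the optimal banded noise in closed form.** For known Hessians, NoiseCarry minimizes the variance of the final model in all directions at once. It strictly improves on NoiseCurve whenever $b\ge2$ and the Hessian has three distinct positive eigenvalues (Section 4).
2. **We show that an upper bound is enough.** The worst case of NoiseCarry over all $H\preceq\hat H$ equals the best error achievable when $H=\hat H$ is known. NoiseCurve can be arbitrarily bad even for $H=0.99\,\hat H$ (Section 5).
3. **We give sharp constants for changing Hessians.** With curvature known up to a factor $\rho$, NoiseCarry loses at most $(1+\rho)^2/(4\rho)$, and this constant cannot be improved. The best scalar mechanism can lose $\sqrt{b/2}+O(1)$ even when it knows every Hessian (Section 6).

## 2 Related Work

**Correlated Noise and DP-MF.** Correlated noise for training was developed by Kairouz et al. (2021) and Denisov et al. (2022). DP-BandMF (Choquette-Choo et al., 2023) made it compatible with amplification by sampling. Subtracting a scalar multiple of the previous noise appears in Anti-PGD (Orvieto et al., 2022) and DP-$\lambda$CGD (Kalinin et al., 2026). NoiseCarry is a matrix version of that update. For prefix sums with single participation, the scalar update is known to have variance of order $\sqrt T$, against an optimum of order $\log^2T$. We show that the order $\sqrt T$ is unavoidable for scalar mechanisms once Hessians rotate.

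**Using Curvature.** The closest work is Gu et al. (2025). Gupta and Viswanadha (2026) extend its criterion to momentum, again for scalar mechanisms. Koloskova et al. (2023) give convergence rates under correlated noise. Choquette-Choo et al. (2024) determine the best stationary error of scalar Toeplitz noise in linear regression, up to a squared logarithm. Curvature has also been used to reshape clipping (e.g., Xu et al., 2026), whereas we keep ordinary clipping. Matrix-valued filters appear in private signal processing (Le Ny and Pappas, 2014).

**Privacy from Contraction.** Output perturbation (Wu et al., 2017) and amplification by iteration (Feldman et al., 2018) use contraction of the true gradient step. Their privacy therefore depends on assumptions about the loss, and ours does not. Our privacy proof uses the telescoping identity behind the isometric dilation of a contraction (Sz.-Nagy and Foiaş, 1970). Our lower bounds use the usual duality for matrix mechanisms (see Denisov et al., 2022).

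## 3 Motivation

Set the clip norm to 1. Private training in $\mathbb R^p$ runs
$$\tilde w_t=\tilde w_{t-1}-\eta(g_t+\tilde z_t),\qquad t=1,\dots,T,$$
where $g_t$ is the sum of the clipped gradients in batch $t$. The noise $\tilde z_t$ is built from independent vectors $z_t\sim\mathcal N(0,\sigma^2I)$. Let $w_t$ be the noise-free path.

As in Gu et al., the accuracy analysis ignores clipping and takes the losses to be quadratic. We absorb the learning rate into the Hessians: $H_t$ denotes $\eta$ times the Hessian at step $t$. All Hessians and upper bounds then lie between $0$ and $I$. Put $A_t=I-H_t$ and $P_t=A_T\cdots A_{t+1}$, with $P_T=I$. Then
$$\tilde w_T-w_T=-\eta\sum_{t=1}^TP_t\tilde z_t .$$
We write $\Sigma=\operatorname{Cov}(\tilde w_T)/(\eta^2\sigma^2)$. If $H_t=H$ for all $t$, the noise raises the expected final loss by $\frac{\eta\sigma^2}{2}\mathcal E(H)$, where
$$\mathcal E(H)=\operatorname{Tr}(H\Sigma).$$

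**Definition 3.1.** Fix a band size $1\le b\le T$. A *banded mechanism* sets $\tilde z=C^{-1}z$ for a fixed, invertible, block lower triangular $C\in\mathbb R^{Tp\times Tp}$. The $p\times p$ blocks of $X=C^\top C$ must satisfy
$$X_{tt}\preceq I,\qquad X_{st}=0\quad\text{for }|s-t|\ge b.$$
The mechanism is *scalar* if $X=X_0\otimes I$ for a $T\times T$ matrix $X_0$.

For a scalar mechanism and a Hessian with eigenvalues $\mu_i$,
$$\mathcal E(H)=\sum_i\mu_i\,v(\mu_i)^\top X_0^{-1}v(\mu_i),\qquad v(\mu)_t=(1-\mu)^{T-t}.\tag{1}$$
NoiseCurve minimizes (1) at $H=\hat H$ over banded $X_0\succ0$ with unit diagonal.

Two steps show the limitation of scalar mixing:
$$\tilde w_2-w_2=-\eta\big(\tilde z_2+(I-H)\tilde z_1\big).$$
Subtracting a scalar multiple of $\tilde z_1$ at step 2 cancels it in only one eigenspace. Subtracting $(I-H)\tilde z_1$ cancels it everywhere.

Privacy then requires $\tilde z_1$ to be large in flat directions. This is harmless if the cancellation is exact. With only an upper bound, however, the residual $(\hat H-H)\tilde z_1$ remains, and $H$ may mix flat directions with steep ones. We will show that the lower curvature of $H$ always pays for this residual.

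## 4 A New Mechanism for Correlated Noise

All proofs are in Appendix A.

### 4.1 The Mechanism and Its Privacy

Let $S=\{T,T-b,T-2b,\dots\}\cap[1,T]$ and $m=|S|=\lceil T/b\rceil$. Divide the steps into consecutive *rounds* that end at the elements of $S$. Let $J$ be the set of steps that are not first in their round. Define
$$\varphi(M)=(I-M)(I+M)^{-1},\qquad \psi(H)=\varphi(I-H)=H(2I-H)^{-1}.$$
The map $\varphi$ is its own inverse. It sends positive definite matrices to symmetric matrices of norm less than 1.

> **Algorithm 1: NoiseCarry.** Start with $\xi_0=0$ and $R_1=0$. For $t=1,\dots,T$:
> 1. If $t\in S$, set $R_{t+1}=0$. Otherwise choose $D_{t+1}\succ0$ and set $R_{t+1}=\varphi(D_{t+1})$.
> 2. Set $\xi_t=(I-R_{t+1}^2)^{-1/2}z_t$.
> 3. Take the step with noise $\tilde z_t=\xi_t-R_t\xi_{t-1}$.

The basic choice is $D_t=\psi(\hat H)$, which gives $\tilde z_t=\xi_t-(I-\hat H)\xi_{t-1}$ inside a round.

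Batches are formed as in DP-BandMF. The records are split in advance into $b$ parts, and step $t$ samples each record of part $t\bmod b$ independently with probability $q$. Neighboring datasets differ by blanking one record.

**Theorem 4.1 (Privacy).** *Let the loss be arbitrary, and let $D_{t+1}$ be any function of public data and $\tilde w_0,\dots,\tilde w_{t-1}$. The laws of the whole trajectory on neighboring datasets are a common post-processing of*
$$\mathcal N(0,\sigma^2)^{\otimes m}\quad\text{and}\quad\big((1-q)\mathcal N(0,\sigma^2)+q\,\mathcal N(1,\sigma^2)\big)^{\otimes m}.$$
*If the $D_t$ are deterministic, NoiseCarry is a banded mechanism.*

This is the pair of distributions used by the DP-BandMF accountant. NoiseCarry and NoiseCurve therefore use the same $\sigma$. From now on the $D_t$ are deterministic.

### 4.2 Optimality for Known Hessians

Define
$$\Sigma^*=\sum_{t\in S}P_tP_t^\top .$$

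**Theorem 4.2 (Optimal covariance).** *For any Hessians $H_1,\dots,H_T$, every banded mechanism has $\Sigma\succeq\Sigma^*$. NoiseCarry with $D_t=\psi(H_t)+\nu I\succ0$, where $\nu\ge0$, has*
$$\Sigma\preceq\big(1+\nu(b-1)\big)\Sigma^*.$$

For positive definite Hessians, $\nu=0$ gives $\Sigma=\Sigma^*$. For singular Hessians the optimum is approached as $\nu\to0$, at a rate independent of the dimension. Scalar mechanisms generally cannot approach it.

**Proposition 4.3.** *Let $b\ge2$, and let $H_t=H$ have at least three distinct positive eigenvalues. The infimum of $\mathcal E(H)$ over scalar banded mechanisms is strictly larger than $\operatorname{Tr}(H\Sigma^*)$.*

## 5 Using a Hessian Upper Bound

We now suppose that $H_t=H$ is unknown, and that only $\hat H\succeq H$ is available.

### 5.1 The Eigenvalue Objective Is Not an Upper Bound

One might expect noise designed for $\hat H$ to be safe for smaller Hessians. This fails for a spectrum consisting of one outlier and a flat bulk.

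**Theorem 5.1.** *Fix $\theta\in(0,1)$, a band size $b\ge3$, and $T=mb$. For $p\ge T$, let $\hat H_p$ have eigenvalues*
$$1\quad\text{and}\quad\frac{2i}{p(p-1)},\quad i=1,\dots,p-1.$$
*The NoiseCurve problem for $\hat H_p$ has a minimizer. Under that minimizer, $\mathcal E(\theta\hat H_p)\to\infty$ as $p\to\infty$.*

Here $\operatorname{Tr}\hat H_p=2$, so even independent noise has $\mathcal E\le2T$. The dominance certificate equals $\theta<1$ and gives no warning. The theorem concerns exact minimizers; a floor on the eigenvalues of $X_0$ prevents the divergence.

### 5.2 The Exact Minimax Error

Let
$$f(\mu)=\mu\sum_{j=0}^{m-1}(1-\mu)^{2bj},$$
so that $\operatorname{Tr}(H\Sigma^*)=\operatorname{Tr}f(H)$. The following is our main result.

**Theorem 5.2 (Minimax optimality).** *Let $0\preceq\hat H\preceq I$. Run NoiseCarry with $D_t=\psi(\hat H)+\nu I\succ0$, where $\nu\ge0$. Then*
$$\mathcal E(H)\le\big(1+\nu(b-1)\big)\operatorname{Tr}f(\hat H)\qquad\text{for every }0\preceq H\preceq\hat H.$$
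*Consequently, for all $p$, $T$ and $b$,*
$$\inf_{\text{banded mechanisms}}\ \max_{0\preceq H\preceq\hat H}\ \mathcal E(H)=\operatorname{Tr}f(\hat H).$$
*If $\hat H\succ0$, NoiseCarry with $\nu=0$ attains the infimum.*

On the example of Theorem 5.1, NoiseCarry has $\mathcal E\le2m$. More generally, suppose $\hat H\succ0$ satisfies the hypotheses of Proposition 4.3. Then the *worst case* of NoiseCarry is strictly below the error NoiseCurve has when its estimate $\hat H$ is exactly right.

For $b=T$ the minimax error is $\operatorname{Tr}\hat H$, with no dependence on the horizon or the condition number. This bound also holds when the Hessian varies randomly between batches.

**Proposition 5.3.** *Let $b=T$ and $D_t=\psi(\hat H)\succ0$. Let the $H_t$ be i.i.d. with mean $H$, independent of the noise, with $0\preceq H_t\preceq\hat H$. If $\Sigma$ is computed conditionally on the $H_t$, then $\mathbb E\operatorname{Tr}(H\Sigma)\le\operatorname{Tr}\hat H$.*

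## 6 Hessians That Change During Training

### 6.1 Approximate Curvature

We next allow an arbitrary sequence $H_t$, with no assumption of commutativity or slow change.

**Theorem 6.1.** *Let $\rho\ge1$ and $K(\rho)=(1+\rho)^2/(4\rho)$.*

*(a) Suppose that*
$$\rho^{-1}D_t\preceq\psi(H_t)\preceq\rho D_t\qquad\text{for all }t\in J.\tag{2}$$
*Then NoiseCarry has $\Sigma\preceq K(\rho)\Sigma^*$.*

*(b) The constant is optimal. Fix $K'<K(\rho)$ and $0<d\le1/\rho$. Let $b=T$ be large enough, and let $p\ge T$. For every banded mechanism, some Hessian sequence satisfies (2) with $D_t=dI$ and has $\Sigma\not\preceq K'\Sigma^*$.*

The number $K(\rho)$ is the Kantorovich constant. As an example, suppose that upper bounds $\hat H_t\succ0$ satisfy $\hat H_t/k\preceq H_t\preceq\hat H_t$. The map $\psi$ preserves the matrix order, and $\psi(\mu/k)\ge\psi(\mu)/(2k-1)$ on $[0,1]$. Hence (2) holds with $\rho=\sqrt{2k-1}$ and $D_t=\psi(\hat H_t)/\rho$. A bound that is loose by a factor of 2 costs at most 8% in variance. One that is loose by a factor of 10 costs at most 65%.

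### 6.2 The Exact Cost of Discarding Eigenvectors

Fix $0<L\le1$ and put $\gamma=L/(2-L)$. Set $\Gamma_1=1$ and $\Gamma_t=\Gamma_{t-1}+d_t$, where $d_t$ is the positive root of
$$2d_t\,(2\Gamma_{t-1}-1+d_t)=\gamma\,(1-d_t^2).\tag{3}$$

**Theorem 6.2.** *These numbers satisfy*
$$0\le\frac{1+\sqrt{1+2\gamma(b-1)}}{2}-\Gamma_b\le\frac18 .$$

*(a) One scalar banded mechanism has $\Sigma\preceq\Gamma_b\Sigma^*$ for all sequences $0\preceq H_t\preceq LI$.*

*(b) Let $p\ge b$, and suppose that $T=b$ or $L=1$. There are a unit vector $u$ and Hessians $H_t$, each with spectrum $(L,0,\dots,0)$, such that every scalar banded mechanism has*
$$u^\top\Sigma u\ge\Gamma_b\,u^\top\Sigma^*u.$$

*(c) Every banded mechanism, scalar or not, satisfies the inequality in (b) on some orthogonal transform of that instance.*

At $L=1$ we get $\Gamma_b=\sqrt{b/2}+O(1)$. For $b=20$, the largest band searched by Gu et al., the factor already exceeds $3.49$.

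Part (b) allows the scalar mechanism to be optimized for the exact Hessians. Part (c) covers any banded mechanism chosen from their eigenvalues alone. Given the eigenvectors too, NoiseCarry brings the factor arbitrarily close to 1 by Theorem 4.2. The hard instance is least squares with one feature vector per step.

### 6.3 Non-Quadratic Losses

The variance guarantee extends beyond quadratics.

**Corollary 6.3.** *Let $b=T$. Suppose the batch losses are twice continuously differentiable, and that their scaled Hessians lie between $0$ and $I$ and satisfy (2) at every point. Without clipping, NoiseCarry has $\Sigma\preceq K(\rho)I$, while every banded mechanism has $\Sigma\succeq I$.*

## 7 Discussion and Limitations

Used as a matrix, a Hessian upper bound yields minimax optimal banded noise in closed form. Several limitations remain.

1. The accuracy results ignore clipping, and the loss guarantees are for quadratics. Corollary 6.3 controls the variance of the final model but not its mean. Intermediate iterates carry noise of variance of order $\eta^2\sigma^2/\nu$ in flat directions, so $\nu$ would need tuning. We report no experiments.
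2. NoiseCarry stores one noise vector and solves no optimization problem, but it applies two functions of $\hat H$ per step. This is cheap for diagonal, low-rank or Kronecker-product bounds. A general $\hat H$ requires an iterative method with repeated Hessian-vector products.
3. Accuracy requires domination as matrices, and similar spectra are not enough. Privacy does not depend on the bound being correct.
4. Our lower bounds cover the mechanisms of Definition 3.1. They do not cover other sampling schemes or nonlinear mechanisms.

## Appendix A: Proofs

### A.1 Basic Identities

**Duality.** For $u\in\mathbb R^p$, let $x=(x_1,\dots,x_T)$ with $x_t=P_t^\top u$. Equivalently, $x_T=u$ and $x_{t-1}=A_tx_t$. For a banded mechanism and any $y$,
$$u^\top\Sigma u=x^\top X^{-1}x=2y^\top x-y^\top Xy+(x-Xy)^\top X^{-1}(x-Xy).\tag{4}$$
The last term is nonnegative.

**Covariance of NoiseCarry.** Since $P_{t-1}=P_tA_t$,
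$$\sum_{t=1}^TP_t\tilde z_t=\xi_T+\sum_{t=2}^TP_t(A_t-R_t)\xi_{t-1}.$$
We have $\xi_T=z_T$. If $t-1\in S$, the $t$-th summand on the right is $P_{t-1}z_{t-1}$. The $\xi_t$ are independent, so
$$\Sigma=\Sigma^*+\sum_{t\in J}P_tN_tP_t^\top,\qquad N_t=(A_t-R_t)(I-R_t^2)^{-1}(A_t-R_t).\tag{5}$$

**Change of variables.** Drop the index and put $G=\psi(H)$. From $I+A=2(I+G)^{-1}$ and $I+R=2(I+D)^{-1}$ we get
$$A-R=\tfrac12(I+A)(D-G)(I+R).$$
Also $(I+R)(I-R^2)^{-1}(I+R)=D^{-1}$. Hence, without any commutativity assumption,
$$N=\tfrac14(I+A)(D-G)D^{-1}(D-G)(I+A),\qquad I-A^2=(I+A)G(I+A).\tag{6}$$

**Two order facts.** If $0\preceq E\preceq D$ and $D\succ0$, then
$$ED^{-1}E\preceq E.\tag{7}$$
Indeed, $M=D^{-1/2}ED^{-1/2}$ lies between $0$ and $I$, so $M^2\preceq M$. Finally, $\psi(H)=2(2I-H)^{-1}-I$ preserves the order $\preceq$, because inversion reverses it.

### A.2 Proof of Theorem 4.1

Put $Q_{ts}=R_t\cdots R_{s+1}$, with $Q_{ss}=I$. Since $Q_{t+1,s}=R_{t+1}Q_{ts}$ and $R_{T+1}=0$, telescoping gives
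$$\sum_{t=s}^TQ_{ts}^\top(I-R_{t+1}^2)Q_{ts}=I.\tag{8}$$
Only steps in the round of $s$ contribute to this sum.

For deterministic $D_t$, solving for $z$ gives $C_{ts}=(I-R_{t+1}^2)^{1/2}Q_{ts}$ for $t\ge s$. By (8), $X_{ts}=Q_{ts}$ for $t\ge s$. Thus $X_{tt}=I$, and $X_{ts}=0$ when $s$ and $t$ lie in different rounds. The mechanism is banded.

For privacy we use the following case of Smith and Thakurta (2022, Theorem 1). Suppose that, given the earlier outputs, the $t$-th output is Gaussian with covariance $\sigma^2I$ under each of two hypotheses. Suppose its two means are at distance $\delta_t$, with $\sum_t\delta_t^2\le1$ along every transcript. Then one randomized map sends $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ to the two transcript laws.

Define $\bar g_0=0$ and
$$\bar g_t=g_t+R_t\bar g_{t-1},\qquad o_t=(I-R_{t+1}^2)^{1/2}\bar g_t+z_t.$$
Then $\bar g_t+\xi_t=(I-R_{t+1}^2)^{-1/2}o_t$, and
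$$g_t+\tilde z_t=(\bar g_t+\xi_t)-R_t(\bar g_{t-1}+\xi_{t-1}).$$
By induction, $o_1,\dots,o_{t-1}$ determine $\tilde w_0,\dots,\tilde w_{t-1}$ and $R_1,\dots,R_{t+1}$, without reference to the data.

Fix a round. Condition on the earlier rounds and on the sampling of all other records. The differing record is eligible at no more than one step $s$ of this round. Compare the hypotheses that it is absent or present at that step, and let $\Delta$ be its clipped gradient at $\tilde w_{s-1}$.

Given the earlier outputs, the two means of $o_t$ agree for $t<s$. For $t\ge s$ they differ by $(I-R_{t+1}^2)^{1/2}Q_{ts}\Delta$. By (8), the squared distances sum to $\|\Delta\|^2\le1$.

The cited theorem gives a map that sends $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$ to these two laws of the round. The same map sends their $(1-q,q)$ mixture to the law with the record sampled. Rounds use independent noise and sampling, so applying these maps in sequence proves the theorem. ∎

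### A.3 Proof of Theorem 4.2 and Proposition 4.3

In (4), take $y_t=x_t$ for $t\in S$ and $y_t=0$ otherwise. Distinct elements of $S$ are at least $b$ apart, so $y^\top Xy\le\|y\|^2=y^\top x$. Therefore
$$u^\top\Sigma u\ge\|y\|^2=u^\top\Sigma^*u.$$

For the upper bound, $D_t-G_t=\nu I$, so (6) and (7) give $N_t\preceq\nu I$. If $s$ is the last step in the round of $t$, then $P_tP_t^\top\preceq P_sP_s^\top$, because each $A_k$ is a contraction. Each round has at most $b-1$ steps in $J$. Now (5) proves Theorem 4.2.

For the proposition, apply the same choice of $y$ to $v=v(\mu)$ and $X_0$. Since $X_0\preceq TI$, identity (4) gives
$$\mu\,v^\top X_0^{-1}v\ge f(\mu)+\frac{\mu}{T}\|v-X_0y\|^2.$$
With $r=1-\mu$, entry $T-1$ of $v-X_0y$ is $r-c_1-c_2r^b$. Here $c_1=(X_0)_{T-1,T}$ and $c_2=(X_0)_{T-1,T-b}$, with $c_2=0$ if $T=b$.

This function of $r$ is nonconstant linear, strictly convex, or strictly concave on $[0,1]$. It therefore has at most two zeros there. For three distinct values $r_i$, the vector $(r_i)\in\mathbb R^3$ thus has positive distance from the span of $(1,1,1)$ and $(r_i^b)$. Summing over the eigenvalues in (1) gives a positive gap that does not depend on $X_0$. ∎

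### A.4 Proof of Theorem 5.1

Index coordinates by $k=T-t\in\{0,\dots,T-1\}$, so that $v(\mu)_k=(1-\mu)^k$. The matrix $W_p=\sum_i\mu_iv(\mu_i)v(\mu_i)^\top$ is positive definite, because there are at least $T$ distinct positive eigenvalues. The objective $\operatorname{Tr}(W_pX_0^{-1})$ therefore diverges as $X_0$ approaches a singular matrix, and a minimizer $X_p$ exists.

The bulk eigenvalues sum to 1 and tend uniformly to 0. Hence $W_p\to e_0e_0^\top+\mathbf 1\mathbf 1^\top$.

For a $T\times T$ matrix $Y\succeq0$, define
$$F_Y(v)=\sup_y\,(2y^\top v-y^\top Yy),\qquad\Phi(Y)=F_Y(e_0)+F_Y(\mathbf 1).$$
The function $F$ is convex in $v$ and jointly lower semicontinuous. It equals $v^\top Y^{-1}v$ when $Y\succ0$.

Let $Z$ be the limit of any convergent subsequence of $X_p$. Apply convexity to the bulk eigenvalues, and then use the optimality of $X_p$. Along this subsequence, for every feasible $Y\succ0$,
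$$\Phi(Z)\le\liminf\operatorname{Tr}(W_pX_p^{-1})\le\lim\operatorname{Tr}(W_pY^{-1})=\Phi(Y).\tag{9}$$

Let
$$\chi(c)=\frac1{1-c^2}+\frac2{1+c}.$$
Its unique minimizer on $(-1,1)$ is $c_*=(3-\sqrt5)/2$.

Let $Y_0$ be block diagonal with $m$ all-ones blocks of size $b$, except that the entries $(0,k)$ and $(k,0)$ equal $c_*$ for $1\le k<b$. Then $Y_0\succeq0$ and $\Phi(Y_0)=m-1+\chi(c_*)$. Take $Y=(1-\tau)Y_0+\tau I\succeq(1-\tau)Y_0$ in (9) and let $\tau\to0$. This gives
$$\Phi(Z)\le m-1+\chi(c_*).\tag{10}$$

Fix $j\in\{1,2\}$ and consider the indices $\{0,j,b+j,\dots,(m-1)b+j\}$. By bandedness, the corresponding submatrix of $Z$ is the identity except for the pair of entries $Z_{0j}=Z_{j0}$. Restricting both suprema to these indices gives
$$\Phi(Z)\ge m-1+\chi(Z_{0j}),$$
where $\chi(\pm1)=\infty$.

By (10), equality holds. Thus $Z_{0j}=c_*$, and the restricted maximizer
$$y^{(j)}=\frac{e_0+e_j}{1+c_*}+\sum_{i=1}^{m-1}e_{ib+j}$$
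also attains the unrestricted supremum $F_Z(\mathbf 1)$. Its first-order condition is $Zy^{(j)}=\mathbf 1$.

It follows that $y^{(1)}-y^{(2)}\in\ker Z$. This vector has positive inner product with $v(\theta)$, whose entries strictly decrease. Hence $F_Z(v(\theta))=\infty$.

This holds for every limit point $Z$ of the bounded sequence $X_p$. By lower semicontinuity,
$$\mathcal E(\theta\hat H_p)\ge\theta\,F_{X_p}(v(\theta))\to\infty.\qquad∎$$

### A.5 Proof of Theorem 5.2

**Lemma A.1.** *The function $f$ is nondecreasing on $[0,1]$. If $b\ge2$, so is $f-\psi/2$.*

*Proof.* Put $r=1-\mu$ and $s(r)=\sum_{k=0}^{b-1}r^{2k}$. Then
$$f=\frac{1-r^{2mb}}{(1+r)s(r)},\qquad\frac\psi2=\frac1{1+r}-\frac12.$$
The first formula shows that $f$ decreases in $r$. For $b\ge2$ and $0<r<1$,
$$f-\frac\psi2=\frac12-\frac r{1+r}\left[\frac{s(r)-1}{r\,s(r)}+\frac{r^{2mb-1}}{s(r)}\right].$$
It suffices to show that both nonnegative terms in brackets increase in $r$.

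With $r=e^{-x}$, the first term is $\sinh((b-1)x)/\sinh(bx)$. Its logarithmic derivative in $x$ is negative, because $y\coth y$ increases for $y>0$. The reciprocal of the second term is $\sum_{k<b}r^{2k+1-2mb}$, in which every exponent is negative. Continuity covers the endpoints. ∎

If $b=1$, then $J$ is empty and $\mathcal E(H)=\operatorname{Tr}f(H)$. The relation $H\preceq\hat H$ implies the same inequality between their ordered eigenvalues, so this is at most $\operatorname{Tr}f(\hat H)$.

Now let $b\ge2$. Write $G=\psi(H)$ and $\hat G=\psi(\hat H)\succeq G$. By (5),
$$\mathcal E(H)=\operatorname{Tr}f(H)+\operatorname{Tr}\big(h(H)N\big),\qquad h(\mu)=\mu\sum_{t\in J}(1-\mu)^{2(T-t)}.$$
Summing the full geometric series gives $h(\mu)\le1/(2-\mu)$. Comparing each step with the end of its round gives $h\le(b-1)f$. Therefore $k(\mu)=\frac14(2-\mu)^2h(\mu)$ satisfies
$$0\le k\le\tfrac12,\qquad k\le(b-1)f.$$

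Since $0\preceq D-G\preceq D$, equations (6) and (7) give
$$N\preceq\tfrac14(I+A)(\hat G-G+\nu I)(I+A).$$
The trace of a product of two positive semidefinite matrices is nonnegative. Hence
$$\operatorname{Tr}\big(h(H)N\big)\le\operatorname{Tr}\big(k(H)(\hat G-G+\nu I)\big)\le\tfrac12\operatorname{Tr}(\hat G-G)+\nu(b-1)\operatorname{Tr}f(H).$$
Substituting,
$$\mathcal E(H)\le\operatorname{Tr}\big[(f-\tfrac12\psi)(H)\big]+\tfrac12\operatorname{Tr}\psi(\hat H)+\nu(b-1)\operatorname{Tr}f(H).$$
By Lemma A.1 and the comparison of ordered eigenvalues, replacing $H$ by $\hat H$ cannot decrease the right side. The result is $(1+\nu(b-1))\operatorname{Tr}f(\hat H)$.

Letting $\nu\to0$ gives the upper bound on the minimax error. Theorem 4.2 at $H=\hat H$ gives the matching lower bound. ∎

### A.6 Proof of Proposition 5.3

For $t\ge2$ we have $R_t=I-\hat H$, so $I-R_t^2\succeq\hat H$. By (7),
$$N_t\preceq(\hat H-H_t)\hat H^{-1}(\hat H-H_t)\preceq\hat H-H_t.$$
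The linear map $\mathcal T(M)=\mathbb E[A_tMA_t]$ preserves order, and
$$I-\mathcal T(I)=\mathbb E[2H_t-H_t^2]\succeq H.$$
Telescoping gives $\sum_{k=0}^{T-2}\mathcal T^k(H)\preceq I$. Since $P_t$ and $N_t$ are independent, (5) yields
$$\mathbb E\operatorname{Tr}(H\Sigma)\le\operatorname{Tr}H+\sum_{t=2}^T\operatorname{Tr}\big(\mathcal T^{T-t}(H)\,(\hat H-H)\big)\le\operatorname{Tr}\hat H.\qquad∎$$

### A.7 Rotating Hessians

The remaining lower bounds come from one construction. It uses the familiar fact that a product of symmetric contractions can turn a vector while losing little length. We choose the turns so that a given one-step mechanism is exactly optimal.

**Lemma A.2.** *Let $b=T\le p$, $0\le\alpha<\beta\le1$, and $r_2,\dots,r_T\in(\alpha,\beta)$. Suppose that*
$$\theta_t=\frac{(r_t-\alpha)(\beta-r_t)}{(1-\alpha r_t)(1-\beta r_t)}$$
*is nondecreasing in $t$. Then there are a unit vector $u$ and symmetric matrices $A_t$ with spectrum $(\alpha,\beta,\dots,\beta)$ that have the following properties. Let $V$ be the value of $u^\top\Sigma u$ for NoiseCarry with $R_t=r_tI$.*

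1. *Every scalar banded mechanism has $u^\top\Sigma u\ge V$.*
2. *For every banded mechanism there is an orthogonal $O$ such that, on the sequence $OA_tO^\top$, it has $(Ou)^\top\Sigma(Ou)\ge V$.*

*Proof.* By A.2, NoiseCarry with $R_t=r_tI$ has $X=Y\otimes I$, where $Y$ is symmetric and $Y_{st}=r_{s+1}\cdots r_t$ for $s\le t$.

Put $r_1=\theta_1=0$ and choose $a_T=\lambda_T>0$. For $t<T$, define
$$a_t=a_{t+1}\frac{\theta_{t+1}+r_{t+1}^2}{1+r_t^2\theta_t},\qquad
\lambda_t=a_t-r_{t+1}^2a_{t+1}=a_{t+1}\frac{\theta_{t+1}-r_{t+1}^2r_t^2\theta_t}{1+r_t^2\theta_t}>0.$$
Set
$$x_t=\sum_{k=1}^T\sqrt{\lambda_k}\,Y_{tk}\,e_k\in\mathbb R^p,$$
and scale $a_T$ so that $u=x_T$ has norm 1.

Let $x_t^+$ and $x_t^-$ be the parts of $x_t$ on the coordinates $k\ge t$ and $k\le t$, respectively. They satisfy
$$\|x_t^+\|^2=\lambda_t+r_{t+1}^2\|x_{t+1}^+\|^2,\qquad\|x_t^-\|^2=\lambda_t+r_t^2\|x_{t-1}^-\|^2.$$
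Backward induction gives $\|x_t^+\|^2=a_t$. Forward induction gives $\|x_t^-\|^2=\theta_{t+1}a_{t+1}$ for $t<T$.

For $t\ge2$ we have the orthogonal decompositions
$$x_{t-1}=x_{t-1}^-+r_tx_t^+,\qquad x_t=r_tx_{t-1}^-+x_t^+.$$
Therefore
$$\langle x_{t-1}-\alpha x_t,\ x_{t-1}-\beta x_t\rangle=a_t\big[(1-\alpha r_t)(1-\beta r_t)\theta_t-(r_t-\alpha)(\beta-r_t)\big]=0.$$

Let $n_t=\beta x_t-x_{t-1}$. It is nonzero, since it has the component $(\beta-r_t)x_t^+$. The last identity says that $\|n_t\|^2=(\beta-\alpha)\langle n_t,x_t\rangle$. Hence
$$A_t=\beta I-(\beta-\alpha)\frac{n_tn_t^\top}{\|n_t\|^2}$$
has the required spectrum and satisfies $A_tx_t=x_{t-1}$. Thus $x_t=P_t^\top u$. The matrix $A_1$ plays no role and can be any matrix with this spectrum.

The Gram matrix of the $x_t$ is $Y\Lambda Y$, where $\Lambda=\operatorname{diag}(\lambda_t)$. So
$$V=\operatorname{Tr}(Y^{-1}Y\Lambda Y)=\sum_t\lambda_t.$$

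Now take $y_t=\sqrt{\lambda_t}\,e_t$ in (4). Then $y^\top x=V$. The $y_t$ are orthogonal, so every scalar mechanism has $y^\top Xy\le V$. This proves the first claim.

For the second claim, replace $x_t$ and $y_t$ by $Ox_t$ and $Oy_t$, where $O$ is a uniformly random orthogonal matrix. The inner product is still $V$, and
$$\mathbb E\sum_{s,t}(Oy_s)^\top X_{st}(Oy_t)=\sum_{s,t}\langle y_s,y_t\rangle\frac{\operatorname{Tr}X_{st}}p\le V.$$
Some $O$ therefore gives the bound. ∎

### A.8 Proof of Theorem 6.1

Write $K=K(\rho)$, so that $4(K-1)=\rho+\rho^{-1}-2$.

**(a)** The matrix $M=D_t^{-1/2}G_tD_t^{-1/2}$ has spectrum in $[1/\rho,\rho]$. Hence
$$(I-M)^2-4(K-1)M=(M-\rho I)(M-\rho^{-1}I)\preceq0.$$
By (6), this gives
$$N_t\preceq(K-1)(I-A_t^2).\tag{11}$$
Also $P_t(I-A_t^2)P_t^\top=P_tP_t^\top-P_{t-1}P_{t-1}^\top$. In a round ending at $s$, the terms $P_tN_tP_t^\top$ therefore sum to at most $(K-1)P_sP_s^\top$. Summing over rounds in (5) proves (a).

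**(b)** The case $\rho=1$ follows from Theorem 4.2. For $\rho>1$, apply Lemma A.2 with
$$\alpha=\varphi(\rho d),\qquad r_t=\varphi(d),\qquad\beta=\varphi(d/\rho)<1.$$
The resulting matrices $M$ have only the eigenvalues $\rho$ and $1/\rho$. Thus (2) holds, also after an orthogonal transform, and (11) is an equality. Consequently
$$V=1+(K-1)(1-\|x_1\|^2)\ge K-(K-1)\beta^{2(T-1)}.$$
This exceeds $K'$ for large $T$. Since $\Sigma^*=I$, the second claim of the lemma proves (b). ∎

### A.9 Proof of Theorem 6.2

**Size of $\Gamma_b$.** Put $\kappa_t=2\Gamma_t-1\ge1$. Equation (3) shows that $0<d_t<\gamma/2$ and that $d_t$ decreases in $t$. It also gives $\kappa_t^2-\kappa_{t-1}^2=2\gamma(1-d_t^2)$. Thus
$$1+2\gamma(b-1)=\kappa_b^2+2\gamma\sum_{t=2}^bd_t^2.$$
The last term lies between $0$ and $\sum_td_t\le\kappa_b/2$. Hence
$$\kappa_b\le\sqrt{1+2\gamma(b-1)}\le\kappa_b+\tfrac14,$$
which is the stated estimate.

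**(a)** Number the steps of each round from 1, and use $D_t=d_tI$ for $t\ge2$. Then $A_t$ and $N_t$ are functions of $G_t$. At an eigenvalue $g\in[0,\gamma]$ of $G_t$, their values are
$$\frac{1-g}{1+g}\qquad\text{and}\qquad\frac{(d_t-g)^2}{d_t(1+g)^2}.$$
Expanding and using (3),
$$(\Gamma_{t-1}-1)(1-g)^2+\frac{(d_t-g)^2}{d_t}-(\Gamma_t-1)(1+g)^2=\Big(\frac1{d_t}-d_t\Big)g(g-\gamma)\le0.$$
Therefore
$$(\Gamma_{t-1}-1)A_t^2+N_t\preceq(\Gamma_t-1)I,\tag{12}$$
with equality if every eigenvalue of $H_t$ is $0$ or $L$.

Define $E_1=0$ and $E_t=A_tE_{t-1}A_t+N_t$. By (12) and induction, $E_t\preceq(\Gamma_t-1)I$. A round of length $\ell\le b$ that ends at global step $s$ contributes
$$P_s(I+E_\ell)P_s^\top\preceq\Gamma_bP_sP_s^\top$$
to (5). Summing over rounds proves (a).

**(b) and (c).** First let $T=b$. Apply Lemma A.2 with $\alpha=1-L=\varphi(\gamma)$, $\beta=1$ and $r_t=\varphi(d_t)$. The $r_t$ lie in $(\alpha,1)$ and increase, so $\theta_t=(r_t-\alpha)/(1-\alpha r_t)$ increases as required.

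The resulting Hessians have spectrum $(L,0,\dots,0)$. Equality holds in (12), so $V=\Gamma_b$. Since $\Sigma^*=I$, the two claims of the lemma give (b) and (c).

Now let $T>b$ and $L=1$. Place this construction in the last round. At the first step of that round, let the Hessian be the orthogonal projection onto $x_{T-b+1}\ne0$. Use arbitrary rank-one orthogonal projections at earlier steps. Then $x_t=0$ for $t\le T-b$, so $u^\top\Sigma^*u=1$. The vector $y$ from Lemma A.2, extended by zeros, gives the same lower bounds in (4). ∎

### A.10 Proof of Corollary 6.3

The final iterate is a continuously differentiable function of $z=(z_1,\dots,z_T)$. By the chain rule, its Jacobian $B(z)$ is that of the quadratic model whose Hessians are the ones met along the path. The algebra in (5) and (11) holds for each $z$, and $\Sigma^*=I$. Hence
$$B(z)B(z)^\top\preceq\eta^2K(\rho)I.$$
The Gaussian Poincaré inequality states that $\operatorname{Var}F(z)\le\sigma^2\,\mathbb E\|\nabla F(z)\|^2$ for Lipschitz $F$. Applying it to $F=u^\top\tilde w_T$ gives $\Sigma\preceq K(\rho)I$.

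For any banded mechanism, $z_T$ enters $\tilde w_T$ only through the term $-\eta C_{TT}^{-1}z_T$, which is independent of the rest. Therefore
$$\Sigma\succeq(C_{TT}^\top C_{TT})^{-1}=X_{TT}^{-1}\succeq I.\qquad∎$$
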